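\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\amax}{a_{\max}}
\newcommand{\MIV}{\mathrm{MIV}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tall}{\mathcal{T}_{\mathrm{all}}}

\title{\textbf{A Short Derivation of the Internal Validity\\ of Weighted Estimands}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Poirier and S{\l}oczy\'nski determine the size of the largest subpopulation whose average treatment effect equals a given weighted estimand. With unrestricted heterogeneity, this size is the reciprocal of the largest weight if no weight is negative, and zero otherwise. We prove their theorem in a few lines by observing that the equation to be solved is the definition of a conditional expectation. We also give a half-page proof of their second formula, which applies when the conditional average treatment effects are known. Each proof settles existence and maximal size at once and uses no auxiliary lemma. As a separate extension, we obtain one formula for the maximal size over an arbitrary class of treatment effect functions.
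\end{abstract}

\section{Introduction}

Many regression coefficients are weighted averages of heterogeneous treatment effects. For example, under unconfoundedness and a linear propensity score, ordinary least squares weights the effect in each covariate cell by the conditional variance of treatment \citep{Angrist1998}. One would like to know whether such a coefficient is the average effect in some group of units, and how large that group can be.

\citet{PS2026}, henceforth PS, answer both questions for estimands of the form
\begin{equation}\label{eq:estimand}
\mu(a,\tau_0):=\E[a(X)\tau_0(X)\mid W_0=1].
\end{equation}
Here $W_0$ indicates a target population, $\tau_0$ is its conditional average treatment effect (CATE) function, and the weights $a(X)$ have mean one. They call the largest share of the target population that the estimand can represent its measure of internal validity (MIV). Their main theorem, Theorem 4.1, concerns unrestricted $\tau_0$: the MIV is the reciprocal of the largest weight when the weights are nonnegative, and is zero otherwise. Their Theorem 4.2 gives a closed form when $\tau_0$ is known. Each rests on a separately proved existence result, their Theorems 3.1 and 3.2.

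In this paper we prove all four results at full strength with two short arguments. The first fixes the size $p$ of the subpopulation in advance. An indicator $W$ of that size represents the estimand for every CATE function exactly when $pa(X)$ satisfies the definition of $\E[W\mid X]$. A function of $X$ is a conditional probability exactly when it lies in $[0,1]$. The attainable sizes are therefore the positive solutions of
\[
0\le pa(X)\le 1.
\]
The left inequality is the sign condition on the weights, and the right inequality gives the MIV. The second argument, for known $\tau_0$, reads the MIV off the maximizer of an unconstrained problem, without calculating the inclusion probabilities of that maximizer.

The original proof of the main theorem is already short, so there we save steps rather than pages. The saving is larger for known $\tau_0$. Remarks \ref{rem:compare1} and \ref{rem:compare2} say which parts of the original proofs are kept and which are removed.

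\subsection*{Literature Review}

The closest work is PS, whose proofs are the only ones of these theorems that we know of. The framework and both closed forms are theirs. So are the use of an independent uniform variable to select units, the fact that inclusion probabilities must be proportional to the weights, and the Lagrangian bound for known $\tau_0$.

The underlying probability is classical. Keeping units with probability proportional to a density ratio is the rejection method of \citet{vonNeumann1951}. On countable spaces, \citet{DZ1982} show that one distribution arises from another by conditioning in an enlarged space if and only if their ratio is bounded. This is the existence part of the main theorem in other language. The threshold rule with randomized ties that we use for known $\tau_0$ is the device of the Neyman--Pearson lemma \citep[Theorem 3.2.1]{LR2005}.

Our extension to general function classes also has precedents. For a single function it reduces to the minimization formula for the buffered probability of exceedance, a quantity defined by inverting the conditional value-at-risk \citep{MU2018,NU2019,Zhitlukhin2018}. For affine functions the MIV is the zonoid depth of \citet{KM1997}. The Hahn--Banach argument that proves the extension is standard for the Markov moment problem \citep{KN1977,Olteanu2022}. None of our proofs invokes a result from the works cited in this review.

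\subsection*{Plan of the Paper and Notation}

Section \ref{sec:example} previews both arguments in an example. Section \ref{sec:setup} writes causal representation as a moment condition, Section \ref{sec:results} states the theorems, and Section \ref{sec:conclusion} concludes. Complete proofs are in Appendix \ref{app:proofs}.

From here on, $\P$, $\E$, and ``a.s.''\ refer to the distribution conditional on $W_0=1$. All functions are Borel measurable, $(z)_+:=\max\{z,0\}$, and $1/\infty:=0$.

\section{Motivating Example}\label{sec:example}

Take three equally likely covariate cells with weights $a=(3/2,\,1,\,1/2)$. A subpopulation of size $p$ reproduces these weights exactly when it contains the fractions $(3p/2,\,p,\,p/2)$ of the cells. Fractions cannot exceed one, so the largest size is $2/3$.

Now suppose we know that $\tau_0=(0,0,6)$. The estimand equals 1, and the CATEs deviate from it by $T=(-1,-1,5)$. A subpopulation $W$ represents the estimand when $\E[WT]=0$, and its size then equals $\E[W(1-T/5)]$. Since $1-T/5=(6/5,\,6/5,\,0)$, this expectation is maximized by keeping the first two cells and \emph{any} part of the third. Keeping none of the third cell makes $\E[WT]$ negative and keeping all of it makes $\E[WT]$ positive, so some part makes it zero. The largest size is thus $\E[(1-T/5)_+]=4/5$, and we did not need to find that part.

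\section{Causal Representation as a Moment Condition}\label{sec:setup}

\subsection{Preliminaries}

The setting is that of PS. There are potential outcomes $(Y(1),Y(0))$, covariates $X\in\R^{d_X}$, and a binary variable $W_0$ that equals one with positive probability. The CATE function is $\tau_0(X):=\E[Y(1)-Y(0)\mid X]$. As in PS, a variable $U\sim\mathrm{Unif}(0,1)$ independent of $(Y(1),Y(0),X,W_0)$ is available. Let $\Tall$ be the class of functions that are square integrable under the unconditional law of $X$.

\begin{assumption}\label{assn:reg}
The functions $a$ and $\tau_0$ belong to $\Tall$, and $\E[a(X)]=1$.
\end{assumption}

\noindent Let $\amax\in[1,\infty]$ denote the essential supremum of $a(X)$.

\begin{definition}[Regular Subpopulation]
A binary variable $W\le W_0$ is a \emph{regular subpopulation} if its \emph{size} $p:=\E[W]$ is positive and $W$ is independent of $(Y(1),Y(0))$ given $X$ and $W_0=1$.
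\end{definition}

\noindent Any binary variable $W_0\,g(X,U)$ of positive size is regular. Every subpopulation that we construct has this form.

\subsection{The Moment Condition}

Let $W$ be regular with size $p$, and write $w(X):=\E[W\mid X]$. Conditional independence gives $\E[W(Y(1)-Y(0))\mid X]=w(X)\tau_0(X)$, so the average treatment effect in $W$ is $\mu(w/p,\tau_0)$. This explains the following definition, due to PS.

\begin{definition}[Measure of Internal Validity]
For $\cT\subseteq\Tall$, let $\cW(\cT)$ be the set of regular subpopulations with $\mu(w/p,\tau)=\mu(a,\tau)$ for all $\tau\in\cT$. The estimand has a \emph{causal representation} over $\cT$ if this set is nonempty. The number $\MIV(\cT)$ is the supremum of the sizes of its members, or zero if it is empty.
\end{definition}

\noindent Multiplying by $p$, we see that a regular $W$ of size $p$ belongs to $\cW(\cT)$ if and only if
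\begin{equation}\label{eq:moment}
\E[W\,\tau(X)]=\E[pa(X)\,\tau(X)]\qquad\text{for all }\tau\in\cT.
\end{equation}
Because sizes are positive, a causal representation exists if and only if $\MIV(\cT)>0$. A formula for the MIV therefore settles existence too.

\section{Computing the Measure of Internal Validity}\label{sec:results}

\subsection{Internal Validity Uniformly in $\tau_0$}

The first theorem contains Theorems 3.1 and 4.1 of PS. It does not need their assumption that $\amax<\infty$.

\begin{theorem}\label{thm:all}
Suppose Assumption \ref{assn:reg} holds and let $p>0$. Then $\cW(\Tall)$ has a member of size $p$ if and only if $0\le pa(X)\le1$ a.s. Consequently,
\[
\MIV(\Tall)=
\begin{cases}
1/\amax&\text{if }\P(a(X)\ge0)=1,\\
0&\text{otherwise,}
\end{cases}
\]
and a causal representation exists if and only if $a(X)\ge0$ a.s.\ and $\amax<\infty$.
\end{theorem}

\begin{remark}[Comparison with the Original Proof]\label{rem:compare1}
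PS first prove existence. They form the test function $a-w/p$, check that it is square integrable, and show that its second moment vanishes. In a second proof they return to the resulting identity and maximize its proportionality constant. We keep their identity and their sampling rule. Reading \eqref{eq:moment} as a definition removes the test function and the $L^2$ argument, and fixing $p$ first removes the need for a second proof.
\end{remark}

\begin{remark}[Smaller Function Classes]
Necessity uses only indicator functions. Theorem \ref{thm:all} thus holds for every $\cT\subseteq\Tall$ that contains a nonzero multiple of each indicator. One example is the class of CATE functions whose values differ by at most $\Delta>0$. Proposition 3.3 of PS treats existence for this class, and we obtain its MIV as well.\footnote{The sufficiency part of that proposition needs $\amax<\infty$, which its proof uses through their Theorem 3.1. For $X\sim\mathrm{Unif}(0,1)$ and $a(x)=-\log x$, the weights are nonnegative and satisfy Assumption \ref{assn:reg}, but no representation exists.}
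\end{remark}

\subsection{Internal Validity Given $\tau_0$}

Let $\mu_0:=\mu(a,\tau_0)$ and $T:=\tau_0(X)-\mu_0$, so that $\E[T]$ is the average effect in the target population minus the estimand. Define
\begin{gather*}
\cS:=\{t\in\R:\P(\tau_0(X)\le t)>0\text{ and }\P(\tau_0(X)\ge t)>0\},\\
\alpha^+:=\inf\{t\ge0:\E[T\1(T\le t)]\ge0\},\qquad
\alpha^-:=\sup\{t\le0:\E[T\1(T\ge t)]\le0\}.
\end{gather*}
The next theorem contains Theorems 3.2 and 4.2 of PS. The distribution of $T$ may be discrete, continuous, or mixed.

\begin{theorem}\label{thm:given}
Suppose Assumption \ref{assn:reg} holds. If $\mu_0\notin\cS$, then $\MIV(\{\tau_0\})=0$. If $\mu_0\in\cS$, then the MIV is positive, is attained, and equals
\begin{equation}\label{eq:given}
\MIV(\{\tau_0\})=
\begin{cases}
\P(T\le\alpha^+)-\E[T\1(T\le\alpha^+)]/\alpha^+&\text{if }\E[T]>0,\\
\P(T\ge\alpha^-)-\E[T\1(T\ge\alpha^-)]/\alpha^-&\text{if }\E[T]<0,\\
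1&\text{if }\E[T]=0,
\end{cases}
\end{equation}
where a fraction with denominator zero is read as zero.
\end{theorem}

\noindent The reasoning is that of Section \ref{sec:example}. When $\alpha^+>0$, the first line is $\E[(1-T/\alpha^+)_+]$. Units with $T=\alpha^+$ contribute nothing to this expectation, so we may keep as many of them as the constraint requires.

\begin{remark}[Comparison with the Original Proof]\label{rem:compare2}
PS derive the same upper bound and the same threshold rule. To show that the bound is attained, they write down the probability of keeping a unit at the threshold. They then verify that it lies in $[0,1]$, that it gives the right size, and that it satisfies the constraint, each time distinguishing whether the threshold is an atom. Our proof needs neither this formula nor the three calculations, and it never asks whether there is an atom. It also dispenses with the separate family of subpopulations that they construct for their Theorem 3.2.
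\end{remark}

\subsection{Internal Validity in Intermediate Cases}

PS leave general function classes for future work. The function $1-T/\alpha^+$ suggests the answer: it lies in the span of $1$ and $\tau_0$, its weighted mean is one, and the mean of its positive part is the MIV. The next result is an extension and plays no role in the proofs of Theorems \ref{thm:all} and \ref{thm:given}.

\begin{theorem}\label{thm:general}
Suppose Assumption \ref{assn:reg} holds. Let $\cT\subseteq\Tall$, and let $V$ be the linear span of $\cT$ and the constant functions. Then
\begin{equation}\label{eq:dual}
\MIV(\cT)=\inf\big\{\E[(f(X))_+]:f\in V,\ \mu(a,f)=1\big\}.
\end{equation}
If this number is positive, some member of $\cW(\cT)$ has exactly this size.
\end{theorem}

\noindent For $\cT=\{\tau_0\}$, the cases of Theorem \ref{thm:given} merge into $\inf_{\lambda\in\R}\E[(1-\lambda T)_+]$. For affine CATE functions and square-integrable $X$, the MIV is $\inf_{d\in\R^{d_X}}\E[(1+d'(X-x_a))_+]$, where $x_a:=\E[a(X)X]$.

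\section{Conclusion}\label{sec:conclusion}

We derived the existence and size theorems of PS directly from the moment condition \eqref{eq:moment}. With unrestricted heterogeneity, this condition says that $pa(X)$ is a conditional probability, and their main theorem follows at once. With a known CATE function, it is a single linear constraint that some maximizer of an unconstrained problem satisfies. In neither case does existence need its own argument.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $W\in\cW(\Tall)$ have size $p$. As $\tau$ ranges over indicator functions, \eqref{eq:moment} is the definition of $\E[W\mid X]=pa(X)$. Since $0\le W\le1$, it follows that $0\le pa(X)\le1$ a.s.

Conversely, if $0\le pa(X)\le1$ a.s., then $W:=W_0\1(U\le pa(X))$ has $\E[W\mid X]=pa(X)$. By iterated expectations it has size $p$ and satisfies \eqref{eq:moment}.

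For $p>0$, the two inequalities say that $a(X)\ge0$ a.s.\ and $p\le1/\amax$, which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:given}]
Condition \eqref{eq:moment} now reads $\E[WT]=0$, and $\mu_0\in\cS$ means that $\P(T\le0)$ and $\P(T\ge0)$ are both positive. If $\E[T]=0$, then $\mu_0\in\cS$ and $W=W_0$ attains size one. Replacing $T$ by $-T$ preserves both conditions and exchanges the first two lines of \eqref{eq:given}, so assume $\E[T]>0$. Write $\alpha:=\alpha^+$.

If $T\ge0$ a.s., then $\alpha=0$ and the constraint says $W\le\1(T\le0)$ a.s. The MIV is therefore $\P(T\le0)$. It is positive exactly when $\mu_0\in\cS$, and is then attained by $W_0\1(T\le0)$.

Otherwise $\P(T<0)>0$, so $\mu_0\in\cS$. The function $t\mapsto\E[T\1(T\le t)]$ is negative at zero. By dominated convergence it is right-continuous, has left limits $\E[T\1(T<t)]$, and tends to $\E[T]>0$. The definition of $\alpha$ thus gives $0<\alpha<\infty$ and
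\begin{equation}\label{eq:bracket}
\E[T\1(T<\alpha)]\le0\le\E[T\1(T\le\alpha)].
\end{equation}
For $u\in[0,1]$, let $W_u:=W_0\{\1(T<\alpha)+\1(T=\alpha,\,U\le u)\}$. Then $\E[W_uT]$ moves linearly from the left side of \eqref{eq:bracket} to the right side, so some $W_u$ satisfies the constraint. Every binary $W$ that satisfies the constraint has
\[
\E[W]=\E[W(1-T/\alpha)]\le\E[(1-T/\alpha)\1(T\le\alpha)].
\]
Equality holds for that $W_u$, because $1-T/\alpha$ vanishes on $\{T=\alpha\}$. The right side is the first line of \eqref{eq:given}, and it is at least $\P(T<0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $m\in[0,1]$ be the infimum in \eqref{eq:dual}. Condition \eqref{eq:moment} is linear in $\tau$ and always holds for $\tau=1$, so it extends from $\cT$ to $V$. If $W\in\cW(\cT)$ has size $p$ and $f\in V$ has $\mu(a,f)=1$, then $p=\E[Wf(X)]\le\E[(f(X))_+]$. Hence $\MIV(\cT)\le m$, which finishes the proof if $m=0$.

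Suppose $m>0$. View $V$ as a subspace of the real Hilbert space $H$ of functions with $\|f\|^2:=\E[f(X)^2]<\infty$, and let $\rho(f):=\E[(f(X))_+]$. This functional is subadditive and positively homogeneous. For $f\in V$ we have $m\,\mu(a,f)\le\rho(f)$. This is immediate if $\mu(a,f)\le0$, and otherwise follows by applying the definition of $m$ to $f/\mu(a,f)$.

The Hahn--Banach theorem states that a linear functional on a subspace that is bounded above by such a $\rho$ has a linear extension to the whole space with the same bound. Let $\ell$ be such an extension of $m\,\mu(a,\cdot)$. Then
\[
-\rho(-f)\le\ell(f)\le\rho(f)\qquad\text{for all }f\in H.
\]
In particular $|\ell(f)|\le\|f\|$, so the Riesz representation theorem gives $q\in H$ with $\ell(f)=\E[q(X)f(X)]$. Taking $f$ to be the indicator of a Borel set $B$ yields $0\le\E[q(X)\1(X\in B)]\le\P(X\in B)$. Hence $0\le q(X)\le1$ a.s. The subpopulation $W:=W_0\1(U\le q(X))$ satisfies $\E[Wf(X)]=m\,\mu(a,f)$ for all $f\in V$. It therefore has size $m$ and satisfies \eqref{eq:moment}.
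\end{proof}

\end{document}
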